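# An Ancillary-Guided Test That Asymptotically Dominates Hotelling's and Pillai's Randomization Tests When the Dimension Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the one-sample location problem with centrally symmetric errors, and the several-sample or regression problem with a bounded design of fixed rank. The dimension $p$ and the sample size $n$ satisfy $p/n\to c\in(0,1)$, and the sample scatter matrix is invertible with probability tending to one. The leverages of the observations are then almost ancillary, and we use them to modify the statistics of Hotelling and Pillai.

The modified randomization test is shown to be asymptotically at least as powerful as the classical one, in every direction. This holds for i.i.d. errors from any sequence of laws with nonsingular covariance matrices, at alternatives that are at or above the normal-theory detection rate. No moment or rate condition is needed if the leverages do not concentrate at 0 and 1. At local alternatives, the gain is strict when the leverages away from 1 remain unequal.

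In the one-sample problem we also treat normal scale mixtures whose scale is bounded below, with one coordinate left arbitrary. There, independence from ancillary statistics leads to inverse-leverage weights. Their efficiency is explicit and can be arbitrarily large, and no invariant sign-change test guarantees more over this class.

Finally, for i.i.d. errors with a covariance matrix, the direction-averaged limiting power of the modified test is never below the normal-theory power. The classical two-sample test has this property if and only if the product of the sample proportions is at least $1/10$.

## 1 Introduction

A classical test is easiest to give up when its replacement loses nothing under any error distribution. Chernoff and Savage (1958) showed that the normal-scores test is such a replacement for Student's test, in the sense of Pitman efficiency. This paper constructs a replacement for Hotelling's test, and for Pillai's test in multivariate analysis of variance, when the dimension is a fixed fraction of the sample size.

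The construction is seen most easily in one sample. Let $X_1,\ldots,X_n\in\mathbb R^p$ be i.i.d. and symmetric about $\mu$, and consider $H_0:\mu=0$. Put
$$P_{ij}=X_i^\top\Big(\sum_l X_lX_l^\top\Big)^{-1}X_j,\qquad h_i=P_{ii}.$$
Hotelling's $T^2$ is an increasing function of $\sum_{i\ne j}P_{ij}$. A shift of the sample, however large, changes the leverages $h_1,\ldots,h_n$ by at most 2 in total. They are nevertheless useful for testing. For any fixed $\eta>0$, the statistic
$$\sum_{i\ne j}\frac{P_{ij}}{\{(h_i+\eta)(h_j+\eta)\}^{1/3}}\tag{1}$$
has a signal-to-noise ratio at least as large as that of $T^2$. The comparison reduces to an inequality that holds for every projection matrix, so it needs no model for the dependence among the coordinates.

Our starting point is the principle of Vexler and Hutson (2024) and Vexler and Landsittel (2025): a test statistic that depends on ancillary statistics should be modified to reduce that dependence. Vexler and Landsittel ask which ancillaries should guide the modification, and when the outcome is most powerful (MP). In nonparametric problems they use the principle as a guide, without an optimality claim. One of their illustrations compares $T^2$ with a trace-normalized statistic through the dependence of each on a Gram matrix of residuals.

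We address these questions for multivariate means with $p/n\to c\in(0,1)$. Throughout, the design is bounded and of fixed rank, and the scatter matrix is invertible with probability tending to one. The errors are exchangeable in the several-sample problem and sign-invariant in the one-sample problem.

- Proposition 1 shows that all suitably normalized leverage-weighted statistics respond to an alternative by the same amount. Their differences are therefore asymptotically ancillary at local alternatives.
- Proposition 2, the main result, shows that (1) and its several-sample version asymptotically dominate the classical randomization tests. It requires one nondegeneracy condition. This condition is automatic for i.i.d. errors with a nonsingular covariance matrix, at or above the normal-theory detection rate.
- Proposition 3 concerns one sample from a normal scale mixture with scale bounded below and one arbitrary coordinate. It identifies a statistic that is asymptotically independent of all these ancillaries. It also shows that no invariant sign-change test guarantees a larger gain.
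- Proposition 4 gives the exact worst-case limiting power of the classical test, averaged over directions, among i.i.d. errors with a given covariance matrix.

**Remark 1 (Relation to earlier work).** For fixed $p$, analogues of the Chernoff–Savage theorem were proved by Hallin and Paindaveine (2002) for elliptical laws. Deb, Bhattacharya and Sen (2021) proved them for several classes, including laws with independent components.

For proportional $p$, Bai and Saranadasa (1996) found the power of $T^2$ under normality, and Pan and Zhou (2011) found its null limit for i.i.d. coordinates. Wang, Peng and Li (2015) and Feng, Liu and Ma (2021) gain power by down-weighting observations of large norm. Feng, Zhou and Wang (2026) and Zhao, Feng and Wang (2026) develop robust tests with regularized scatter matrices. The power analyses in these four papers assume elliptical errors. Propositions 1 and 2 assume neither ellipticity nor independent components.

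Several ingredients below are known. The role of leverages and design kurtosis in permutation variances goes back to Box and Watson (1962) and Mardia (1971). Deleting diagonal terms is familiar from Chen and Qin (2010). The fixed-point equation for scale mixtures appears in El Karoui (2010). The proof of Proposition 4 refines the leverage argument by which Mourtada (2022) showed that Gaussian designs are nearly the best for least squares.

Section 2 defines the problems and the tests. Section 3 states the results on ancillarity, domination and optimality. Section 4 applies them to normal-theory power calculations and to the trace-normalized statistic. Section 5 concludes, and the Appendix contains the proofs.

## 2 Some notation and preliminaries

The observations are the rows of an $n\times p$ matrix $X$, and the errors are the rows of $\mathcal E$. We test $H_0:M=0$, where $M$ is $k\times p$, in either of two problems.

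**Problem I (one sample).** Here $X=GM+\mathcal E$, with $k=1$, $G=\mathbf 1$ and $M=\mu^\top$. We put $J=I_n$ and let $\mathbb G$ be the group of diagonal sign matrices.

**Problem II (several samples or regression).** Here $X=\mathbf 1\mu_0^\top+GM+\mathcal E$, with $\mu_0$ unknown. The known $n\times k$ design satisfies $G^\top\mathbf 1=0$ and $G^\top G=nI_k$. We put $J=I_n-\mathbf 1\mathbf 1^\top/n$ and let $\mathbb G$ be the group of permutation matrices.

Write $g_i^\top$ for the rows of $G$, and put
$$m=n-p,\qquad \beta=n^{-1}\sum_i|g_i|^4\ge k^2.$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The level $\alpha\in(0,1)$ is fixed, and $\Phi(z_\alpha)=1-\alpha$. The design, the error law and the alternative may all change with $n$.

**Condition A.** The rank $k$ is fixed, $\max_i|g_i|$ is bounded, and $p/n\to c\in(0,1)$. The law of $\mathcal E$ is invariant under left multiplication by $\mathbb G$. The matrix $J\mathcal E$ has rank $p$ with probability tending to one.

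The invariance holds for all i.i.d. errors in Problem II, and for all independent centrally symmetric errors in Problem I. The rank assumption is what makes the classical statistics well defined.

**The classical statistic.** Let $P$ be the orthogonal projection onto the column space of $JX$, and let $h_i=P_{ii}$. Define
$$H=\operatorname{tr}(G^\top PG)-kp .$$
Pillai's trace equals $(H+kp)/n$. When $k=1$, Hotelling's statistic is an increasing function of $H$.

If two matrices differ by a matrix of rank at most $j$, their column spaces share a subspace of codimension at most $j$ in each. The corresponding projections and leverages therefore satisfy
$$\sum_i|h_i-h_i'|\le\|P-P'\|_*\le 2j.\tag{2}$$
With $j=k$, this is the sense in which the leverages are almost ancillary.

**The modified statistics.** A *weight* is a fixed positive Lipschitz function $w$ on $[0,1]$. Put
$$\omega_w=\frac{\sum_iw(h_i)(1-h_i)}{\sum_i(1-h_i)},\qquad (A_w)_{ij}=\frac{w(h_i)w(h_j)}{\omega_w^2}\,P_{ij}\,I(i\ne j),\qquad U_w=\operatorname{tr}(G^\top A_wG).$$
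Fix $\eta>0$ and a finite list of weights $w_1,\ldots,w_r$ whose first member is
$$w_1(h)=(h+\eta)^{-1/3}.$$
Let $A_N$ be the matrix of least Frobenius norm in the convex hull of $A_{w_1},\ldots,A_{w_r}$. The proposed statistic is
$$T_N=\operatorname{tr}(G^\top A_NG).$$
For $r=1$ in Problem I, it is equivalent to (1).

The test based on a statistic $T(G,X)$ rejects when the proportion of $\Pi\in\mathbb G$ with $T(\Pi G,X)\ge T(G,X)$ is at most $\alpha$. Its power is denoted by $\operatorname{pow}(T)$. Under $\mathbb G$-invariant errors, each of these tests has level $\alpha$ for every $n$. Each is unchanged when $X$ is multiplied on the right by a nonsingular matrix.

**Signal and noise.** The following quantities are computed from $\mathcal E$ in place of $X$:
$$v=\sum_ih_i(1-h_i),\qquad \sigma_H^2=2kv+(\beta-k^2)\sum_i(h_i-p/n)^2,$$
$$\sigma_w^2=2k\|A_w\|_F^2,\qquad \sigma_N^2=2k\|A_N\|_F^2 .$$
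The alternative enters through
$$a=M(\mathcal E^\top J\mathcal E)^{-1}M^\top,\qquad L=m\operatorname{tr}\{ma(I_k+ma)^{-1}\}.$$
We set $L=0$ on the negligible event that the inverse does not exist. When $L=o(n)$, we have $L\sim m^2\operatorname{tr}a$. Local alternatives are those for which $L$ is of order $\sqrt n$.

**Condition B.** The variable $v/n+L/\sqrt n$ is bounded away from zero in probability.

**Remark 2 (Two sufficient conditions).** Condition B holds at every alternative if $v/n$ is bounded away from zero in probability. This says that the leverages do not concentrate at 0 and 1, and it involves no moments.

Condition B also holds for any i.i.d. errors with a nonsingular covariance matrix $\Sigma$, provided that
$$\liminf\sqrt n\operatorname{tr}(M\Sigma^{-1}M^\top)>0.$$
This is the rate at which the classical test starts to have power under normality. To verify the claim, take $\Sigma=I_p$ by invariance, and let $\mu^\top$ be the longest row of $M$. The Cauchy–Schwarz inequality gives $\|a\|\ge|\mu|^4/|J\mathcal E\mu|^2$, while $\mathrm E|J\mathcal E\mu|^2\le n|\mu|^2$. Markov's inequality now bounds $L/\sqrt n$ away from zero in probability.

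## 3 Ancillarity, domination and test optimality: results and characterizations

The first result supplies a family of ancillary statistics and a formula for the power.

**Proposition 1.** *Assume Condition A, and let $(T,\sigma)$ be $(H,\sigma_H)$, $(U_w,\sigma_w)$ or $(T_N,\sigma_N)$. For every sequence of alternatives,*
$$T(G,X)=T(G,\mathcal E)+L+O_P(n^{1/4}+\sqrt L).\tag{3}$$
*If Condition B also holds, then*
$$\operatorname{pow}(T)=\mathrm E\,\Phi(L/\sigma-z_\alpha)+o(1),\tag{4}$$
*where $L/0$ is read as $+\infty$.*

*Proof.* See Appendix.

The term $L$ in (3) is the same for all the statistics. Hence, when $L=O_P(\sqrt n)$, the differences $(H-U_w)/\sqrt n$ and $(U_w-U_{w'})/\sqrt n$ behave asymptotically as they do under $H_0$. Subtracting one of these ancillaries leaves the signal unchanged and may reduce the noise.

We call $\sigma_H/\sigma_N$ the *efficiency* of $T_N$. At local alternatives, it is the factor by which the squared size of $M$ must grow for the classical test to match the modified one.

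To measure how unequal the leverages are, put
$$\tilde h=\frac vm,\qquad d=\frac1m\sum_i(1-h_i)(h_i-\tilde h)^2 .$$

**Proposition 2 (Domination).** *Let $C_\eta=\tfrac29\eta^{1/3}(1+\eta)^{-7/3}$. For every error matrix with $\operatorname{rank}(J\mathcal E)=p$,*
$$\sigma_N^2\le\frac{2kv}{(1+C_\eta d)^3}\le\frac{\sigma_H^2}{(1+C_\eta d)^3}.\tag{5}$$
*Consequently, for every sequence of error laws and alternatives satisfying Conditions A and B,*
$$\liminf_{n\to\infty}\{\operatorname{pow}(T_N)-\operatorname{pow}(H)\}\ge0 .$$
*The inequality is strict if, for some $\epsilon>0$, the probability of the event $\{d\ge\epsilon,\ \epsilon\le L/\sqrt n\le1/\epsilon\}$ is bounded away from zero.*

*Proof.* See Appendix.

**Remark 3 (A characterization-type consequence).** Assume Condition A, and let $L/\sqrt n$ be bounded away from zero and infinity in probability. If the classical test is asymptotically MP among invariant randomization tests, then Proposition 2, applied along subsequences, forces $d\to0$ in probability. Thus optimality of the classical statistic restricts the error law, as it does in Proposition 4 of Vexler and Landsittel (2025).

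We next ask which weight makes $U_w$ independent of all these ancillaries, and whether any test can guarantee more.

Consider Problem I. Fix the law of a random variable $R\ge r_0>0$, whose upper tail is unrestricted. Let $\mathcal C_R$ consist of the sequences of i.i.d. symmetric errors that satisfy Condition A and have the form
$$(RZ^\top,\ Y),\qquad Z\sim N(0,I_{p-1})\ \text{independent of }R.$$
The last coordinate $Y$ may depend on $R$, $Z$ and $n$ in any way. By invariance, the conclusions also apply to nonsingular linear images of these laws.

Put $\phi(x)=x/(1+x)$, and define $b$ and $b_n$ by
$$\mathrm E\phi(bR^2)=c,\qquad \mathrm E\phi(b_nR^2)=p/n.$$
Let
$$\mathfrak h=\phi(bR^2),\qquad u=\mathrm E\{\mathfrak h(1-\mathfrak h)\},\qquad e_*=\frac{u}{(1-c)^2}\,\mathrm E\Big(\frac{1-\mathfrak h}{\mathfrak h}\Big).$$
The inverse-leverage weight is $w_*(h)=1/\max(h,\eta_*)$, where $\eta_*$ is any constant with $0<\eta_*\le\phi(br_0^2)$.

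An *invariant sign-change test* is a function $\chi(X)\in[0,1]$ with two properties. It is invariant under right multiplication of $X$ by nonsingular matrices, and its average over the $2^n$ sign changes of the rows is at most $\alpha$. These are exactly the invariant tests that have level $\alpha$ for all independent symmetric errors.

**Proposition 3 (Independence and optimality).** *In Problem I, let the list of weights contain $w_*$.*

*(i) For every member of $\mathcal C_R$, the efficiency $\sigma_H/\sigma_N$ tends in probability to $e_*$. If $L=O_P(\sqrt n)$, and in particular under $H_0$, then $U_{w_*}/\sqrt n$ is asymptotically independent of $(U_w-U_{w_*})/\sqrt n$ for every weight $w$.*

*(ii) Take $Y=\phi(b_nR^2)^{1/2}Z_0$, where $Z_0\sim N(0,1)$ is independent of $(R,Z)$. Take $\mu=(0,\ldots,0,\tau n^{-1/4})^\top$ with $\tau>0$, and put*
$$\Delta=\frac{\tau^2}{\sqrt{2u}}\,\mathrm E\Big(\frac{1-\mathfrak h}{\mathfrak h}\Big).$$
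*Then*
$$\operatorname{pow}(T_N)\to\Phi(\Delta-z_\alpha),\qquad \operatorname{pow}(H)\to\Phi(\Delta/e_*-z_\alpha),$$
*and every sequence of invariant sign-change tests has limiting upper power at most $\Phi(\Delta-z_\alpha)$.*

*Proof.* See Appendix.

Thus $T_N$ is asymptotically MP among invariant sign-change tests at the law in (ii), even if its competitors know that law. It follows that $e_*$ is the largest efficiency over Hotelling's test that such a test can guarantee on $\mathcal C_R$. The same statistic $T_N$ keeps the guarantee of Proposition 2 outside $\mathcal C_R$.

**Example 1 (The gain is unbounded).** By the Cauchy–Schwarz inequality, $e_*\ge1$, with equality only for constant $R$. Let $R$ equal $K$ with probability $\rho\in(c,1)$, and 1 otherwise. As $K\to\infty$, the two values of $\mathfrak h$ tend to $c/\rho$ and 0. Then $u\to c(1-c/\rho)>0$ and $e_*\to\infty$.

## 4 Distribution-free applications

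### 4.1 When a normal-theory power calculation is safe

Let the errors be i.i.d. with a nonsingular covariance matrix $\Sigma$. We average the power over the direction of the alternative. That is, we take $M=M_0O\Sigma^{1/2}$, where $O$ is a uniform orthogonal matrix independent of the errors, and
$$\frac{n\|M_0\|_F^2}{\sqrt{2kp}}\to\delta\in(0,\infty).$$
Under normality, the classical test has limiting power $\Phi(\delta\sqrt{1-c}-z_\alpha)$. For two samples this is the formula of Bai and Saranadasa (1996).

Assume that $\{\beta-k(k+2)\}/(2k)$ converges to $\gamma$. Necessarily $\gamma\ge-1$. Put
$$\kappa(\gamma)=1\quad(\gamma\le2),\qquad \kappa(\gamma)=\frac{27\gamma^2}{4(1+\gamma)^3}<1\quad(\gamma>2).$$

**Proposition 4.** *For every sequence of such error laws satisfying Condition A, the direction-averaged powers satisfy*
$$\liminf\operatorname{pow}(T_N)\ge\Phi\big(\delta\sqrt{1-c}-z_\alpha\big),$$
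$$\liminf\operatorname{pow}(H)\ge\Phi\big(\delta\sqrt{(1-c)\kappa(\gamma)}-z_\alpha\big).$$
*The second bound is attained by a sequence of symmetric laws. Hence the normal law is least favourable for the classical test, in this averaged sense, if and only if $\gamma\le2$.*

*Proof.* See Appendix.

**Example 2 (One-way layouts).** In Problem I we have $\gamma=-1$. For $K$ samples with limiting proportions $\pi_j>0$, we have $k=K-1$ and $\beta\to\sum_j\pi_j^{-1}-2K+1$. The condition $\gamma\le2$ becomes
$$\sum_j\pi_j^{-1}\le K^2+6K-6 .$$
For two samples this is $\pi_1\pi_2\ge1/10$, so the smaller sample must hold at least about $11.3\%$ of the data. The threshold does not depend on $c$. The modified test needs no such restriction.

### 4.2 Hotelling's, trace-normalized and modified statistics

In Problem I, let $X_i=\mu+R_iZ_i$. Here the $Z_i\sim N(0,I_p)$ are independent of the i.i.d. scales $R_i>0$, and $\mathrm ER^2<\infty$. Suppose that $n|\mu|^2/(\sqrt{2p}\,\mathrm ER^2)\to\delta\in(0,\infty)$. Vexler and Landsittel (2025) compare $T^2$ with $T_1^2=np|\bar X|^2/\operatorname{tr}S$, where $S$ is the sample covariance matrix. They suggest that heavy tails favour $T_1^2$.

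Put $\bar r=n^{-1}\sum_iR_i^2$. Given the scales, $n|\bar X|^2/\bar r$ is noncentral $\chi^2_p$ with noncentrality $n|\mu|^2/\bar r$. Also, $\operatorname{tr}S$ has conditional mean $p\bar r$ and conditional variance at most $2p\sum_iR_i^4/(n-1)^2=o_P(p)$. With the $\chi^2_p$ critical value, $T_1^2$ therefore has limiting power $\Phi(\delta-z_\alpha)$, whatever the law of $R$.

The power of $T^2$ does not depend on the direction of $\mu$ in this model. By Proposition 4, its limiting power is smallest under normality. For these spherical laws and proportional $p$, heavy tails can therefore only help $T^2$ relative to $T_1^2$.

When $R\ge r_0$, the comparison is explicit. Lemma 2 in the Appendix and rotational invariance give $a=|\mu|^2(b/p)\{1+o_P(1)\}$. By (4) and Proposition 3(i), the limiting powers of $T_1^2$, $T^2$ and $T_N$ (with $w_*$ in the list) are
$$\Phi(\delta-z_\alpha),\qquad\Phi(e_0\delta-z_\alpha),\qquad\Phi(e_*e_0\delta-z_\alpha),\qquad\text{where } e_0=\frac{(1-c)^2\,b\,\mathrm ER^2}{\sqrt{cu}} .$$

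**Numerical illustration.** Let $c=0.2$, and let $R^2$ equal 1 and 19 with probabilities $2/3$ and $1/3$. Then $b=1/19$, and $\mathfrak h$ takes the values $1/20$ and $1/2$. This gives $e_0\approx1.55$ and $e_*\approx2.34$. For $\delta=0.7$ and $\alpha=0.05$, the three limiting powers are about $0.17$, $0.29$ and $0.82$.

## 5 Conclusion

In proportional dimensions, the leverages generate a family of asymptotically ancillary statistics. Under Conditions A and B, subtracting a suitable one from Hotelling's or Pillai's statistic never lowers the limiting power. On the classes $\mathcal C_R$, independence from the whole family yields the largest gain that an invariant sign-change test can guarantee.

The level of the tests is controlled at every sample size, but the power statements are asymptotic. The MP property is proved at the laws of Proposition 3(ii), and is not claimed at every member of $\mathcal C_R$. The case $p\ge n$ and one-sample problems with asymmetric errors are not covered.

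## Appendix

The letter $C$ denotes constants that do not depend on $n$.

### A lemma on randomized quadratic forms

The proof combines a coupling in the manner of Hájek (1961) with Lindeberg replacement, as used for multilinear forms by Rotar' (1979).

**Lemma 1.** *Replace $G$ by $\Pi G$, with $\Pi$ uniform on $\mathbb G$, and let $A$ be a nonrandom $n\times n$ matrix.*

*(a) We have $\mathrm E\|G^\top AG-(\operatorname{tr}A)I_k\|_F^2\le C\|A\|_F^2$. In particular, $\mathrm E|G^\top x|^4\le C|x|^4$ for every nonrandom vector $x$.*

*(b) Uniformly over symmetric $A$ with $\|A\|\le C$, the characteristic function of $n^{-1/2}\{\operatorname{tr}(G^\top AG)-k\operatorname{tr}A\}$ at each fixed $t$ is $\exp\{-t^2\sigma^2(A)/(2n)\}+o(1)$, where*
$$\sigma^2(A)=2k\sum_{i\ne j}A_{ij}^2+(\beta-k^2)\sum_i(A_{ii}-n^{-1}\operatorname{tr}A)^2 .$$

*Proof.* In Problem I, part (a) is a direct variance calculation.

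In Problem II, put $\tilde A=JAJ-t_0J$, where $t_0=\operatorname{tr}(JAJ)/(n-1)$. Then
$$G^\top AG=G^\top\tilde AG+nt_0I_k,\qquad nt_0=\operatorname{tr}A+O(\|A\|),\qquad\|\tilde A\|_F\le\|A\|_F.$$
The trace and all row and column sums of $\tilde A$ vanish. We claim that, for fixed $x,y\in\mathbb R^n$,
$$\mathrm E\{(\Pi x)^\top\tilde A(\Pi y)\}^2\le C\|\tilde A\|_F^2\Big(\frac1n\sum_ix_i^4\Big)^{1/2}\Big(\frac1n\sum_iy_i^4\Big)^{1/2}.\tag{6}$$
Expand the square, and group the indices $(i,j,i',j')$ by their pattern of equalities. The expectation of the four random factors depends only on the pattern, and Hölder's inequality bounds it by the last two factors in (6).

By inclusion–exclusion, the sum of $\tilde A_{ij}\tilde A_{i'j'}$ over a pattern is a fixed linear combination of sums in which only equalities are imposed. Such a sum vanishes if one index is tied to no other. The remaining sums are $(\operatorname{tr}\tilde A)^2=0$, $\|\tilde A\|_F^2$, $\operatorname{tr}\tilde A^2$ and $\sum_i\tilde A_{ii}^2$. This proves (6), and hence (a). The last assertion in (a) is the case $A=xx^\top$.

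For (b) in Problem II, draw $\xi_1,\ldots,\xi_n$ independently from the empirical law of the $g_i$. Match them to the $g_i$ so as to minimize the average fourth power of the distances. This minimum tends to zero in mean. Indeed, the bounded range can be cut into a fixed number of cells of small diameter, and the two counts in each cell differ by $O_P(\sqrt n)$.

Apply an independent uniform permutation to the matched pairs. The rows of $\xi$ remain i.i.d., and those of $G$ become uniformly permuted. By (6),
$$\operatorname{tr}(G^\top\tilde AG)-\operatorname{tr}(\xi^\top\tilde A\xi)=\operatorname{tr}\{(G-\xi)^\top\tilde A(G+\xi)\}=o_P(\sqrt n).$$
In Problem I, simply put $\xi=G$ and $\tilde A=A-n^{-1}(\operatorname{tr}A)I_n$.

In both problems,
$$\operatorname{tr}(\xi^\top\tilde A\xi)=\sum_i\tilde A_{ii}(|\xi_i|^2-k)+\sum_{i\ne j}\tilde A_{ij}\xi_i^\top\xi_j .$$
This expression is affine in each of the independent centred vectors $(\xi_i,|\xi_i|^2-k)$. Replace these vectors, one at a time, by normal vectors with the same covariance. At each step, the coefficient of the replaced vector has a bounded third absolute moment, because $\sum_j\tilde A_{ij}^2\le C$. After division by $\sqrt n$, Taylor's formula shows that the characteristic function changes by $O(n^{-1/2})$ in total.

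Diagonalization writes the resulting variable as $\sum_j\{a_jN_j+\lambda_j(N_j^2-1)\}$, with independent standard normal $N_j$ and $\max_j|\lambda_j|=O(n^{-1/2})$. Its variance is $\sigma^2(\tilde A)/n$, which is bounded. Its characteristic function is therefore $\exp\{-t^2\sigma^2(\tilde A)/(2n)\}+o(1)$. Finally, $\tilde A$ differs from $A-n^{-1}(\operatorname{tr}A)I_n$ by $O(1)$ in Frobenius norm, so $\sigma^2(\tilde A)=\sigma^2(A)+O(\sqrt n)$. ∎

### Proof of Proposition 1

Every statistic satisfies $T(\Pi G,\Pi X)=T(G,X)$. The law of $\mathcal E$ and the values of $L$ and $\sigma$ are invariant under $\mathbb G$. We may therefore randomize $G$ as in Lemma 1, independently of $\mathcal E$, and condition on $\mathcal E$.

Below, $\mathcal E$ and $M$ are arbitrary nonrandom sequences with $\operatorname{rank}(J\mathcal E)=p$, so all estimates are uniform in them. The symbols $P$ and $h_i$ refer to $\mathcal E$, and the subscript $X$ marks quantities computed from the data.

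**Step 1: an exact formula for the change in the projection.** Put
$$Y_0=(J-P)G,\qquad q=Y_0^\top Y_0=G^\top Y_0,\qquad \Xi=J\mathcal E(\mathcal E^\top J\mathcal E)^{-1}M^\top .$$
By Lemma 1(a), $q=mI_k+O_P(\sqrt n)$. We work on the event that $q$ is invertible. On it, $[J\mathcal E,G]$ has full column rank, and so $JX$ has rank $p$.

Since $\Xi^\top\Xi=a$, we can write $\Xi=Va^{1/2}$, with $V$ nonrandom and $\|V\|\le1$. Then $\Gamma=G^\top V=O_P(1)$. Define
$$Y_1=Y_0q^{-1}(I_k+\Gamma a^{1/2})-\Xi .$$
We have $G^\top Y_1=I_k$ and $(J\mathcal E)^\top Y_1=-M^\top$. Hence $Y_1$ has rank $k$, and $(JX)^\top Y_1=0$.

Inside the column space of $[J\mathcal E,G]$, the orthogonal complements of the column spaces of $J\mathcal E$ and $JX$ are thus spanned by $Y_0$ and $Y_1$, respectively. Therefore
$$P_X-P=Y_0q^{-1}Y_0^\top-Y_1(Y_1^\top Y_1)^{-1}Y_1^\top,\tag{7}$$
where
$$Y_1^\top Y_1=(I_k+\Gamma a^{1/2})^\top q^{-1}(I_k+\Gamma a^{1/2})+a .$$

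**Step 2: weights computed from the errors.** Put
$$S_0=q^{-1}+a,\qquad \tilde a=q^{1/2}aq^{1/2},\qquad s=\|a^{1/2}S_0^{-1/2}\|\le1.$$
The eigenvalues of $\tilde a$ equal those of $ma$ up to factors $1+O_P(n^{-1/2})$. Consequently,
$$s^2\le\operatorname{tr}\{\tilde a(I_k+\tilde a)^{-1}\}=\frac Lm\{1+O_P(n^{-1/2})\}.$$
For the same reason, the matrix $q-S_0^{-1}=q^{1/2}\tilde a(I_k+\tilde a)^{-1}q^{1/2}$, which is positive semidefinite, has trace $L\{1+O_P(n^{-1/2})\}$.

Since $\|q^{-1/2}S_0^{-1/2}\|\le1$ and $\|q^{-1/2}\|=O_P(n^{-1/2})$, we have
$$S_0^{-1/2}Y_1^\top Y_1S_0^{-1/2}=I_k+O_P(s/\sqrt n).\tag{8}$$

Let $W=\operatorname{diag}\{w(h_i)\}$ and $F=WG$. Lemma 1(a) gives
$$\Lambda:=F^\top Y_0q^{-1}=\omega_wI_k+O_P(n^{-1/2}),\qquad F^\top V=O_P(1).$$
It follows that
$$F^\top Y_1S_0^{-1/2}=\Lambda S_0^{-1/2}+(\Lambda\Gamma-F^\top V)a^{1/2}S_0^{-1/2}=\Lambda S_0^{-1/2}+O_P(s),$$
and $\|S_0^{-1/2}\|=O_P(\sqrt n)$. Substitute this and (8) into (7). Using $L\le kn$, we obtain
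$$\operatorname{tr}\{F^\top(P_X-P)F\}=\operatorname{tr}\{\Lambda(q-S_0^{-1})\Lambda^\top\}+O_P(s\sqrt n)=\omega_w^2L+O_P(\sqrt L).\tag{9}$$
The case $w\equiv1$ proves (3) for $H$.

We also have $PY_0=0$ and $PY_1=-\Xi$. Hence (7) and (8) give
$$\|P_X-P\|_F^2=2\operatorname{tr}\{P(P-P_X)\}=2\operatorname{tr}\{a(Y_1^\top Y_1)^{-1}\}=O_P(L/n).\tag{10}$$

**Step 3: weights computed from the data.** By (2), the diagonal entries of $W_X-W$ have absolute sum at most $C$. Replacing $W$ by $W_X$ in $\operatorname{tr}(G^\top WP_XWG)$ therefore changes it by at most
$$C+C\max_i|\text{row}_i(P_XF)|.$$
Each row of $PF$ has a bounded fourth moment by Lemma 1(a), so the longest row is $O_P(n^{1/4})$. By (10), the longest row of $(P_X-P)F$ is $O_P(\sqrt L)$.

Again by (2), the deleted diagonal $\sum_iw(h_i)^2h_i|g_i|^2$ changes by $O(1)$ when $\mathcal E$ is replaced by $X$, and $\omega_w$ changes by $O(1/n)$. Together with (9), these estimates prove (3) for $U_w$.

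**Step 4: the convex combination.** By (2), $\|A_{w,X}-A_w\|_F\le C$ for each weight. Write $A_{N,X}=\sum_j\theta_jA_{w_j,X}$ as a convex combination, and put $\bar A=\sum_j\theta_jA_{w_j}$. Then
$$\|\bar A\|_F\le\|A_{N,X}\|_F+C\le\|A_N\|_F+2C.$$
Since $A_N$ is the least-norm point of a convex set that contains $\bar A$,
$$\|\bar A-A_N\|_F^2\le\|\bar A\|_F^2-\|A_N\|_F^2=O(\sqrt n).$$
The matrix $\bar A-A_N$ lies in the nonrandom span of $A_{w_1},\ldots,A_{w_r}$, whose elements have trace zero. Apply Lemma 1(a) to an orthonormal basis of this span. This gives $\operatorname{tr}\{G^\top(\bar A-A_N)G\}=O_P(n^{1/4})$. Since $\sum_j\theta_j=1$, relation (3) for $T_N$ follows from (3) for the $U_{w_j}$.

**Step 5: the power.** By Condition B, it suffices to treat nonrandom sequences with $v/n+L/\sqrt n\ge\epsilon$. Pass to a subsequence along which $L/\sqrt n\to\ell\in[0,\infty]$ and $\sigma/\sqrt n\to\sigma_\infty<\infty$. The weights are positive and bounded away from zero, so $\sigma^2\ge v/C$. Hence $\ell$ and $\sigma_\infty$ are not both zero.

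By Lemma 1(b), $T(G,\mathcal E)/\sqrt n$ converges in law to $N(0,\sigma_\infty^2)$. The matrix of the quadratic form changes by $O(1)$ in Frobenius norm when $\mathcal E$ is replaced by $X$. The uniformity in Lemma 1(b) then shows that the randomization distribution computed from $X$, scaled by $\sqrt n$, has the same limit in probability.

By (3), the rejection probability tends to $\Phi(\ell/\sigma_\infty-z_\alpha)$. This value is 1 if $\ell=\infty$ or $\sigma_\infty=0$. Integration over $\mathcal E$ proves (4). ∎

### Proof of Proposition 2

Write $w=w_1$, and let $\langle f\rangle=m^{-1}\sum_i(1-h_i)f(h_i)$. This is an expectation under a probability measure, for which
$$\langle w\rangle=\omega_w,\qquad\langle h\rangle=\tilde h,\qquad\langle(h-\tilde h)^2\rangle=d.$$
Since $P$ is a projection, $\sum_{j\ne i}P_{ij}^2=h_i(1-h_i)$. The inequality $2x^2y^2\le x^4+y^4$ then gives
$$\omega_w^4\|A_w\|_F^2=\sum_{i\ne j}w(h_i)^2w(h_j)^2P_{ij}^2\le m\langle w^4h\rangle=m\Big\langle w\cdot\frac h{h+\eta}\Big\rangle .$$
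The function $w$ is decreasing, while $h/(h+\eta)$ is increasing and concave. Chebyshev's association inequality and Jensen's inequality yield
$$m\Big\langle w\cdot\frac h{h+\eta}\Big\rangle\le m\,\omega_w\,\frac{\tilde h}{\tilde h+\eta}=\omega_w\,v\,w(\tilde h)^3 .$$
Thus $\|A_w\|_F^2\le v\{w(\tilde h)/\omega_w\}^3$.

On $[0,1]$ we have $w''\ge\frac49(1+\eta)^{-7/3}$ and $w\le\eta^{-1/3}$. Hence
$$\omega_w\ge w(\tilde h)+\tfrac29(1+\eta)^{-7/3}d\ge w(\tilde h)(1+C_\eta d).$$
Since $\|A_N\|_F\le\|A_w\|_F$ and $\sigma_H^2\ge2kv$, this proves (5). The comparison of powers now follows from (4).

For strictness, note that $d\le\langle h^2\rangle\le v/m$. On the stated event we therefore have $v\ge\epsilon m$. Thus $L/\sigma_H$ lies in a fixed compact subset of $(0,\infty)$, while $L/\sigma_N\ge(1+C_\eta\epsilon)^{3/2}L/\sigma_H$. The difference of the two integrands in (4) is bounded below by a positive constant on this event. It is nonnegative wherever $J\mathcal E$ has rank $p$. ∎

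### A lemma on scale mixtures

**Lemma 2.** *Let $\mathcal E_0$ have i.i.d. rows $x_i^\top=R_iZ_i^\top$, where $R_i\ge r_0$ is independent of $Z_i\sim N(0,I_{p'})$ and $p'\in\{p-1,p\}$. Put $B=(\mathcal E_0^\top\mathcal E_0)^{-1}$, and let $P$ project onto the column space of $\mathcal E_0$. Then $\|B\|=O_P(1/n)$, $\operatorname{tr}B\to b$ in probability, and*
$$\sum_i|h_i-\phi(bR_i^2)|=o_P(n),\qquad\sum_i\frac{h_i}{R_i^2}=b_nm+O_P(\sqrt n).\tag{11}$$
*For every Lipschitz function $f$,*
$$\frac1n\sum_{i\ne j}f(h_i)f(h_j)P_{ij}^2\to\frac{[\mathrm E\{f(\mathfrak h)\mathfrak h(1-\mathfrak h)\}]^2}{u}\quad\text{in probability}.\tag{12}$$
*Relations (11) and (12) also hold for any projection within bounded nuclear distance of $P$.*

*Proof.* Let $B_i$ be defined as $B$, with row $i$ omitted. The least singular value of an $N\times p'$ standard normal matrix is below $\sqrt N-\sqrt{p'}-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\|B\|\le\max_i\|B_i\|\le C/n$ with probability tending to one.

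We use the following fact twice. If $K_i$ is symmetric and independent of $Z_i$, then $Z_i^\top K_iZ_i-\operatorname{tr}K_i$ has conditional fourth moment $O(n^{-2})$ on the event $\|K_i\|\le C/n$. On these events, the maximum over $i$ of its absolute value is $o_P(1)$, and the sum of its absolute values is $O_P(\sqrt n)$.

Put $t_i=Z_i^\top B_iZ_i$. The Sherman–Morrison formula gives
$$h_i=\phi(R_i^2t_i),\qquad Bx_i=(1-h_i)B_ix_i,\qquad|\operatorname{tr}B_i-\operatorname{tr}B|\le\|B_i\|.$$
Thus $\max_i|t_i-\operatorname{tr}B|=o_P(1)$ and $\sum_i|t_i-\operatorname{tr}B|=O_P(\sqrt n)$. Since $\sum_i\phi(R_i^2t_i)=p'$, monotonicity and the law of large numbers imply $\operatorname{tr}B\to b$.

The map $t\mapsto\phi(R^2t)$ is Lipschitz on $t\ge b/2$, uniformly in $R$. Therefore
$$\frac1n\sum_i\phi(R_i^2\operatorname{tr}B)=\frac pn+O_P(n^{-1/2})=\frac1n\sum_i\phi(R_i^2b_n)+O_P(n^{-1/2}).$$
Near $b$, the derivative of $t\mapsto n^{-1}\sum_i\phi(R_i^2t)$ is bounded away from zero in probability. Hence $\operatorname{tr}B-b_n=O_P(n^{-1/2})$, and so $\sum_i|t_i-b_n|=O_P(\sqrt n)$. Because $h_i/R_i^2=(1-h_i)t_i$, both parts of (11) follow.

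For (12), put $f_j=f\{\phi(bR_j^2)\}$ and $K=\sum_jf_jx_jx_j^\top$. Let $K_i=B_i(K-f_ix_ix_i^\top)B_i$. Then
$$\sum_{j\ne i}f_jP_{ij}^2=(1-h_i)^2R_i^2\,Z_i^\top K_iZ_i=\frac{h_i(1-h_i)}{t_i}\,Z_i^\top K_iZ_i .$$
We have $\|K_i\|\le C\|B_i\|$ and $\|BKB\|\le C\|B\|$. The difference $K_i-BKB$ has rank at most 3. So, uniformly in $i$,
$$\sum_{j\ne i}f_jP_{ij}^2=\vartheta\,h_i(1-h_i)+o_P(1),\qquad\vartheta=\operatorname{tr}(BKB)/b .$$
Summing over $i$ gives $\sum_jf_jh_j(1-h_j)=\vartheta v+o_P(n)$. Hence $\vartheta\to\mathrm E\{f(\mathfrak h)\mathfrak h(1-\mathfrak h)\}/u$. Multiplying by $f_i$ before summing gives (12), with $f_i$ in place of $f(h_i)$. By (11), this replacement changes the double sum by $o_P(n)$.

Finally, a perturbation of bounded nuclear norm changes the sums in (11) by $O(1)$, and the double sum in (12) by $O(\sqrt n)$. ∎

### Proof of Proposition 3

**Part (i).** Apply Lemma 2 to the first $p-1$ columns of $\mathcal E$. By (2), relations (11) and (12) hold for the projections of both $\mathcal E$ and $X$. In particular, $v/n\to u>0$, so Condition B holds. Also,
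$$\omega_w\to\frac{\mathrm E\{w(\mathfrak h)(1-\mathfrak h)\}}{1-c}.$$
Write $\omega_*$ for this limit when $w=w_*$. Since $w_*(\mathfrak h)=1/\mathfrak h$, relation (12) with $f=ww_*$ gives
$$\frac1n\operatorname{tr}(A_wA_{w_*})\to\frac{(1-c)^2}{u\,\omega_*^2}.\tag{13}$$
The limit does not depend on $w$. Thus $\operatorname{tr}\{(A_w-A_{w_*})A_{w_*}\}=o_P(n)$ for every weight.

It follows that $\|A_N\|_F^2/n$ has the limit in (13). In Problem I we have $\sigma_H^2=2v$. Hence $\sigma_H/\sigma_N\to u\omega_*/(1-c)=e_*$.

Now randomize $G$, condition on $\mathcal E$, and apply Lemma 1(b) to linear combinations of $A_{w_*}$ and $A_w-A_{w_*}$. The pair $n^{-1/2}(U_{w_*},U_w-U_{w_*})$, evaluated at the errors, has a conditional normal limit. Its covariance matrix is nonrandom by (12), and diagonal by (13). By (3), the alternative adds $L/\sqrt n$ to the first component, up to $o_P(1)$, and adds $o_P(1)$ to the second. Since $L$ is a function of $\mathcal E$, the two components remain asymptotically independent.

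**Part (ii): the two powers.** Put $\mu_p=\tau n^{-1/4}$. Then $\mu_p^2/a$ is the squared distance from the last column of $\mathcal E$ to the span of the other columns. Given the scales and the other columns, this is a normal quadratic form with variance $O(n)$. By (11), its conditional mean is $nu+o_P(n)$. Hence
$$\frac L{\sigma_H}\to\frac{\tau^2(1-c)^2}{u\sqrt{2u}}=\frac\Delta{e_*}.$$
The two limits follow from (4) and part (i).

**Part (ii): the upper bound.** An invariant test depends on a full-rank $X$ only through its column space $\mathcal V$. Condition on $D=\operatorname{diag}(R_i)$. The last column $y$ of $X$ is $N(\mu_p\mathbf 1,\Omega)$, independently of the other columns, where
$$\Omega^{-1}=I_n+D^{-2}/b_n .$$

As a reference model, take $y\sim N(0,D^2)$ instead, so that $D^{-1}X$ is a standard normal matrix. The reference law of $\mathcal V$ is invariant under sign changes. Given $\mathcal V$, the vector $D^{-1}y$ has a uniform direction in $D^{-1}\mathcal V$ and an independent $\chi_n$-distributed length. Thus the conditional density of $y$ on $\mathcal V$ is
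$$c_0(\mathcal V)\,|D^{-1}y|^m\exp(-|D^{-1}y|^2/2),$$
and the constant $c_0(\mathcal V)$ is invariant under sign changes.

Integrate the likelihood ratio of $y$ against this density. This shows that the density of $\mathcal V$ under the alternative, relative to the reference law, is proportional to
$$c_0(\mathcal V)\int_{\mathcal V}\psi(|D^{-1}y|^2)\exp\big(-|y|^2/2+\mu_p\mathbf 1^\top\Omega^{-1}y\big)\,dy .$$
Here $\psi(t)$ is proportional to $t^{m/2}e^{-t/(2b_n)}$, scaled so that its maximum $\psi(b_nm)$ is 1.

Let $P$ project onto $\mathcal V$. For $\mathbf s\in\{-1,1\}^n$, put $y_{\mathbf s}=\mu_pP\Omega^{-1}\mathbf s$. Completing the square shows that the density at $\operatorname{diag}(\mathbf s)\mathcal V$ is proportional, as a function of $\mathbf s$, to $e^{Q(\mathbf s)}\Psi(\mathbf s)$, where
$$Q(\mathbf s)=\frac{\mu_p^2}2\sum_{i\ne j}\frac{s_is_jP_{ij}}{\Omega_{ii}\Omega_{jj}},\qquad\Psi(\mathbf s)=\mathrm E_\zeta\,\psi\big(|D^{-1}(\zeta+y_{\mathbf s})|^2\big),\qquad\zeta\sim N(0,P).$$
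Let $\mathrm E_{\mathbf s}$ denote the uniform average over $\mathbf s$, and put $\mathcal R=e^Q\Psi/\mathrm E_{\mathbf s}(e^Q\Psi)$. The power of a test $\chi$ is the expectation, under the alternative, of
$$\mathrm E_{\mathbf s}\big[\chi\{\operatorname{diag}(\mathbf s)X\}\,\mathcal R(\mathbf s)\big].\tag{14}$$

We now find the limit of $\mathcal R$ under uniform signs. The limits below hold in probability with respect to $(D,\mathcal V)$.

By (11), by (12) with $f=w_*^2$, and by Lemma 1(b), $Q$ converges in law to $N(0,\Delta^2)$. Its matrix $A$ has $\|A\|_F=O(1)$ and $\|A\|=O(n^{-1/2})$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$${\Pr}_{\mathbf s}(|Q|>t)\le2\exp\{-C^{-1}\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.$$
Hence $\mathrm E_{\mathbf s}e^{2Q}$ is bounded.

Next, $|y_{\mathbf s}|^2=O(\sqrt n)$. By Lemma 1(a), $|D^{-1}y_{\mathbf s}|^2$ differs from its average by $O_P(1)$. Therefore
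$$|D^{-1}(\zeta+y_{\mathbf s})|^2=\Theta+O_P(n^{1/4}),\qquad\Theta=|D^{-1}\zeta|^2+\mathrm E_{\mathbf s}|D^{-1}y_{\mathbf s}|^2.$$
The variable $\Theta$ does not involve $\mathbf s$. The term $|D^{-1}\zeta|^2$ has mean $\sum_ih_i/R_i^2$ and variance $O(n)$. So (11) gives $\Theta=b_nm+O_P(\sqrt n)$.

Extend $\psi$ by zero to the negative half-line. Taylor expansion and unimodality give
$$\psi(b_nm+z\sqrt n)\to\exp[-z^2/\{4b^2(1-c)\}]\quad\text{uniformly in }z.$$
It follows that $\Psi(\mathbf s)=\mathrm E_\zeta\psi(\Theta)+o_P(1)$. The leading term does not depend on $\mathbf s$, and it is bounded away from zero in probability. Since $\Psi\le1$ and $\mathrm E_{\mathbf s}e^{2Q}$ is bounded, $\mathcal R$ converges in law to $\mathcal R_\infty=\exp(\Delta N-\Delta^2/2)$, where $N\sim N(0,1)$.

For any $t>0$, expression (14) is at most
$$t\alpha+\mathrm E_{\mathbf s}(\mathcal R-t)_+=t\alpha+1-\mathrm E_{\mathbf s}\min(\mathcal R,t)\ \to\ t\alpha+\mathrm E(\mathcal R_\infty-t)_+ .$$
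For $t=\exp(\Delta z_\alpha-\Delta^2/2)$, the limit equals $\Phi(\Delta-z_\alpha)$. Bounded convergence completes the proof. ∎

### Proof of Proposition 4

By invariance, assume that the errors $\varepsilon_i$ have mean zero and covariance $I_p$. Condition B holds by Remark 2. The proof of Proposition 1 is uniform in $M$, so (4) applies to the random alternative.

By (2), changing one observation changes $v$ by at most 2. The Efron–Stein inequality gives $v=\mathrm Ev+O_P(\sqrt n)$. Also $v\le p(1-p/n)$ on the full-rank event. Along a subsequence, therefore,
$$v/n\to u_0=c(1-c)(1-x)\quad\text{for some }x\in[0,1].$$
Since $\sum_i(h_i-p/n)^2=p(1-p/n)-v$, we obtain
$$\sigma_H^2/n\to2kc(1-c)(1+\gamma x).\tag{15}$$

**A lower bound for the signal.** For rational $\epsilon>0$, put
$$B_\epsilon=(\mathcal E^\top\mathcal E+\epsilon nI_p)^{-1},\qquad t=\operatorname{tr}B_\epsilon,\qquad\ell_i=\varepsilon_i^\top B_\epsilon\varepsilon_i .$$
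Omitting one row increases $t$ by at most $1/(\epsilon n)$. Hence $t-\mathrm Et\to0$ in probability, again by the Efron–Stein inequality. Pass to a further subsequence along which $\mathrm Et\to t_\epsilon$ for every rational $\epsilon>0$.

We have $\sum_i\ell_i=p-\epsilon nt$. Each $\ell_i$ is at most the corresponding leverage of the uncentred matrix $\mathcal E$, and those leverages sum to at most $p$. Together with (2), this gives
$$\sum_i\ell_i(1-\ell_i)\le v+\epsilon nt+2 .$$
The Sherman–Morrison formula and independence give
$$\mathrm E\frac{\ell_i}{1-\ell_i}=\mathrm E\operatorname{tr}(\mathcal E^\top\mathcal E-\varepsilon_i\varepsilon_i^\top+\epsilon nI_p)^{-1}\le\mathrm Et+\frac1{\epsilon n}.$$
By the Cauchy–Schwarz inequality,
$$\Big(\mathrm E\sum_i\ell_i\Big)^2\le\Big(\mathrm E\sum_i\frac{\ell_i}{1-\ell_i}\Big)\Big(\mathrm E\sum_i\ell_i(1-\ell_i)\Big).$$
In the limit, $(c-\epsilon t_\epsilon)^2\le t_\epsilon(u_0+\epsilon t_\epsilon)$. As $\epsilon\downarrow0$, the numbers $t_\epsilon$ increase. Their limit is therefore at least $c^2/u_0$, and it is infinite if $u_0=0$.

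Now $a\succeq MB_\epsilon M^\top$ and $m\|MB_\epsilon M^\top\|\to0$. Since $L$ is increasing in $a$,
$$L\ge\{1+o(1)\}\,m^2\operatorname{tr}(MB_\epsilon M^\top).$$
For a uniform unit vector $y$, the form $y^\top B_\epsilon y$ has conditional mean $t/p$ and conditional variance at most $2\|B_\epsilon\|^2/p$. Applying this to the $k$ rows of $M$ gives
$$\operatorname{tr}(MB_\epsilon M^\top)=\|M_0\|_F^2\,\{t_\epsilon+o_P(1)\}/p.$$
Let $\epsilon\downarrow0$. For $x<1$ we obtain
$$\frac L{\sqrt n}\ge\frac{\delta\sqrt{2kc}\,(1-c)}{1-x}-o_P(1).\tag{16}$$
For $x=1$ we obtain $L/\sqrt n\to\infty$, and then both powers tend to one.

**The two bounds.** For $x<1$, relations (5), (15) and (16) give
$$\frac L{\sigma_N}\ge\frac{\delta\sqrt{1-c}}{(1-x)^{3/2}}-o_P(1),\qquad\frac L{\sigma_H}\ge\frac{\delta\sqrt{1-c}}{(1-x)\sqrt{1+\gamma x}}-o_P(1).$$
The maximum of $(1-x)^2(1+\gamma x)$ on $[0,1]$ is $1/\kappa(\gamma)$. It is attained at $x=0$ if $\gamma\le2$, and at $x=(\gamma-2)/(3\gamma)$ otherwise. Both bounds now follow from (4).

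**Attainment.** Fix $\rho\in(c,1]$. Let each error be $N(0,I_p/\rho)$ with probability $\rho$, and zero otherwise. The number $n_1$ of nonzero errors satisfies $n_1/n\to\rho$, so Condition A holds.

Given $n_1>p$, the nonzero uncentred leverages have the $\mathrm{Beta}\{p/2,(n_1-p)/2\}$ law. Hence $u_0=c(1-c/\rho)$, that is, $1-x=(1-c/\rho)/(1-c)$.

In the positive semidefinite order, $\rho\,\mathcal E^\top J\mathcal E$ lies between two standard Wishart matrices, with $n_1-1$ and $n_1$ degrees of freedom. For every unit vector $y$, it follows that
$$n\,y^\top(\mathcal E^\top J\mathcal E)^{-1}y\to\frac1{1-c/\rho}\quad\text{in probability}.$$
Thus (16) holds with asymptotic equality. As $\rho$ ranges over $(c,1]$, the value $x$ ranges over $[0,1)$, which contains the maximizer found above. The case $\rho=1$ is the normal law. ∎
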